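\documentclass[letterpaper,10pt,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Absence of chattering in Pontryagin-based Nonlinear Model Predictive Control with analytic data and a descent test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pontryagin-based Nonlinear Model Predictive Control treats non-convex state constraints by a smooth barrier term, solves a boundary value problem at each sampling time, and holds the first value of the resulting input. The problem may have many solutions, so the control law can be discontinuous, and one expects chattering under fast sampling. We exclude it for input-affine systems with a positive definite quadratic input cost, on bounded sets of states, without uniqueness or second-order conditions. The main result requires no optimality. If the data are analytic, the input set is a polytope, and the solver returns \emph{any} solution that costs no more than its warm start, then the nominal closed-loop input obeys a mean-square H\"older estimate, uniformly in the sampling time. For global minimizers, Lipschitz derivatives suffice, and the squared input increments have a uniformly bounded sum on bounded time intervals. In both cases the fast-sampling limits solve the receding horizon equation without convexification. Examples show that the cost comparison cannot be dropped, and that finite smoothness cannot replace analyticity. With a stabilizable linearization, a safe initial guess and suitable weights, the same comparison gives constraint satisfaction and practical convergence for a Gaussian barrier.
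\end{abstract}

\section{INTRODUCTION}

Nonlinear Model Predictive Control (NMPC) is often chosen because it can handle obstacles and other non-convex constraints. Its indirect implementations use the Pontryagin Minimum Principle (PMP) to reduce each optimal control problem to a Two-Point Boundary Value Problem (TPBVP) \cite{ohtsuka}. Pagone, Boggio, Novara, Proskurnikov and Calafiore \cite{pagone} replace the state constraints by a bounded Gaussian barrier in the cost, so that no junction conditions arise. Their controller solves the TPBVP and holds the first value of its input for one sampling period.

Non-convexity remains in this scheme as multiplicity of solutions. A state in front of an obstacle has extremals passing on either side, with different first inputs, and a TPBVP solver cannot tell whether the one it has found is optimal. The control law is therefore set-valued, and its selections are in general discontinuous. Sampled discontinuous laws commonly \emph{chatter}: the input oscillates at a frequency that grows with the sampling rate, and the state follows an average velocity that none of the computed plans prescribes. This paper asks whether Pontryagin-based NMPC can behave in this way.

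The existing analyses leave this question open. Results on continuation, real-time iterations and the accuracy of sampled MPC work near a regular solution of the optimality system \cite{ohtsuka,zanelli,dontchev,angelov}, which excludes competing branches. The early continuous-time theory imposes regularity on the value function \cite{mayne,michalska}. Later work admits discontinuous laws by using sampled solutions \cite{clss,fontes}, and proves convergence of the state without bounding the oscillation of the input. The stability results for suboptimal solutions \cite{scokaert} and for stationary points \cite{westenbroek} do not bound it either.

We consider input-affine systems with a positive definite quadratic input cost, evolving in a bounded set. We measure the oscillation of the applied input on $[0,\bar t]$ by
\begin{equation}\label{eq:Omega}
\Omega(s)=\int_0^{\bar t-s}|u(t+s)-u(t)|^2\,\mathrm{d}t .
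\end{equation}
By \emph{absence of chattering} we mean that $\Omega(s)\to0$ as $s\to0$, uniformly in the sampling time. For the nominal closed loop, the results are the following.

i) If the data have Lipschitz derivatives and the solver returns global minimizers, then $\Omega(s)\le c(1+\bar t)s$, which is the order produced by a single step. In particular $\sum_k|u_{k+1}-u_k|^2\le c(1+\bar t)$ at every sampling rate (Theorem \ref{th:opt}).

ii) If the data are analytic and the input set is a polytope, optimality is unnecessary. Whenever each new extremal costs no more than its warm start, $\Omega(s)\le c(1+\bar t)s^\alpha$ for some $\alpha>0$ (Theorem \ref{th:main}). This is the main result. The extremals may be saddle points, may be degenerate or non-isolated, and may be selected by an adversary.

iii) For the Gaussian barrier with suitable weights, the same descent condition gives constraint satisfaction and practical convergence under fast sampling, provided that the linearization is stabilizable and the first extremal is no worse than a safe guess (Theorem \ref{th:safe}).

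The closest mathematical precedents concern flows generated by one nonsmooth function. Bressan, Cellina and Colombo \cite{bcc} obtain strong convergence of Euler velocities for inclusions contained in the subdifferential of a convex function; see also \cite{rossi}. Cannarsa, Cheng, Hong and Wang \cite{cchw} construct unconvexified characteristics of a semiconcave function for strictly convex Hamiltonians, and study the evolution of the energy along them. Theorem \ref{th:opt} is a quantitative relative of these results which allows underactuation and saturation. In Theorem \ref{th:main} there is no underlying function, because the cost of an extremal is multivalued in the state. Its proof uses the orthogonality between generalized gradients and strata known from tame optimization \cite{bdls,ddkl}, together with nested neighborhoods of strata, a device also used for subgradient sequences \cite{lai}. To our knowledge, neither estimate i) nor estimate ii) was previously available for NMPC. Result iii) adapts standard stability arguments.

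Section \ref{sec:frame} describes the scheme and its extremals. Section \ref{sec:loop} introduces the descent test and the basic inequality. Section \ref{sec:main} proves the absence of chattering, and Section \ref{sec:safe} treats safety and convergence. Section \ref{sec:ex} gives examples that delimit the results, and Section \ref{sec:concl} concludes.

\section{NMPC Framework}\label{sec:frame}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=F(x,u)\doteq f(x)+g(x)u,\qquad x\in\mathbb{R}^{n_x},\quad u\in U\subset\mathbb{R}^{n_u}.
\end{equation}
For a state $x$ and a measurable input $v:[0,T_p]\to U$, let $\hat x$ be the predicted trajectory from $x$, and let
\begin{equation}\label{eq:cost}
J(x,v)=\int_0^{T_p}\bigl(q(\hat x(\tau))+|v(\tau)|_{\mathbf R}^2\bigr)\,\mathrm{d}\tau+\varphi(\hat x(T_p)),
\end{equation}
where $|v|_{\mathbf R}^2=v^T\mathbf Rv$. The scheme of \cite{pagone}, for the constraint $C(x)\le0$ and the target $0$, has
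\begin{equation}\label{eq:gauss}
q(x)=x^T\mathbf Qx+\kappa(x),\qquad \kappa(x)=a\,e^{-bC(x)^2},\qquad \varphi(x)=x^T\mathbf Px .
\end{equation}

\begin{assumption}\label{as:basic}
The functions $f,g,q,\varphi$ have locally Lipschitz first derivatives, $U$ is compact and convex, and $\mathbf R$ is positive definite. A compact box $X$ is fixed, and the trajectories of \eqref{eq:sys} starting in $X$ exist and are uniformly bounded on $[0,T_p]$.
\end{assumption}

\begin{assumption}\label{as:an}
The functions $f,g,q,\varphi$ are real analytic, and $U$ is a polytope.
\end{assumption}

Assumption \ref{as:basic} holds throughout, whereas Assumption \ref{as:an} is used only where stated. The letter $c$ denotes constants that depend only on the data in Assumption \ref{as:basic} and on $T_p$. They never depend on the sampling time or on the choices of the solver.

\begin{remark}
Both assumptions hold for the Lotka--Volterra problem of \cite{pagone}. One takes a box in the positive quadrant, describes the circular obstacle by a quadratic polynomial $C$, and appends to the state the oscillator that generates the reference.
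\end{remark}

\subsection{Pontryagin Extremals}

The Hamiltonian is $H(x,u,\lambda)=q(x)+|u|^2_{\mathbf R}+\lambda^TF(x,u)$. Its minimizer $\pi(x,\lambda)$ over $U$ is the projection of $-\frac12\mathbf R^{-1}g(x)^T\lambda$ onto $U$ in the norm $|\cdot|_{\mathbf R}$. Hence $\pi$ is locally Lipschitz, and
\begin{equation}\label{eq:gap}
H(x,u,\lambda)\ge H(x,\pi(x,\lambda),\lambda)+|u-\pi(x,\lambda)|_{\mathbf R}^2,\qquad \forall u\in U .
\end{equation}

\begin{definition}
An \emph{extremal} from $x$ is a solution on $[0,T_p]$ of the TPBVP
\begin{equation}\label{eq:bvp}
\begin{split}
&\dot{\hat x}=F(\hat x,v),\qquad \dot{\hat\lambda}=-\nabla_xH(\hat x,v,\hat\lambda),\qquad v=\pi(\hat x,\hat\lambda),\\
&\hat x(0)=x,\qquad \hat\lambda(T_p)=\nabla\varphi(\hat x(T_p)).
\end{split}
\end{equation}
Its \emph{record} is $(x,\lambda,W)$, where $\lambda=\hat\lambda(0)$ and $W=J(x,v)$. The extremal is \emph{optimal} if $v$ is a global minimizer of $J(x,\cdot)$. The set of all records with $x\in X$ is denoted by $\mathcal M$.
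\end{definition}

We recall some standard facts. A minimizer exists for every $x\in X$, and it is an extremal by the PMP. The co-state equation is linear, so the extremals from $X$ are uniformly bounded and $\mathcal M$ is compact. The differential equation in \eqref{eq:bvp} is locally Lipschitz. Thus $\hat x,\hat\lambda,v$ are uniformly Lipschitz in $\tau$ and in $(x,\lambda)$. The value of $H$ is constant along each extremal. Finally, for an extremal from $x\in X$, a state $x'\in X$ and any admissible input $v'$, the first variation formula reads
\begin{equation}\label{eq:var}
J(x',v')=W+\lambda^T(x'-x)+\int_0^{T_p}\gamma^T(v'-v)\,\mathrm{d}\tau+O\bigl(|x'-x|^2+\|v'-v\|_\infty^2\bigr).
\end{equation}
The remainder is uniform, and $\gamma=\nabla_uH(\hat x,v,\hat\lambda)$ is Lipschitz in $\tau$ and satisfies
\begin{equation}\label{eq:vi}
\gamma(\tau)^T(u-v(\tau))\ge0,\qquad\forall u\in U .
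\end{equation}

\begin{proposition}\label{pr:iso}
Along every $\mathcal C^1$ curve in $\mathcal M$, we have $\dot W=\lambda^T\dot x$.
\end{proposition}

\begin{proof}
Take two records and set $e=|x'-x|+|\lambda'-\lambda|$. Their inputs differ by at most $ce$. By \eqref{eq:var} and \eqref{eq:vi}, $W'-W\ge\lambda^T(x'-x)-ce^2$. Exchanging the records gives $W'-W\le\lambda'^T(x'-x)+ce^2$. Hence $|W'-W-\lambda^T(x'-x)|\le ce^2$, and the claim follows.
\end{proof}

\section{The Sampled Closed Loop}\label{sec:loop}

\subsection{The Descent Test}

Let $h\in(0,T_p]$ be the sampling time and $t_k=kh$. At time $t_k$ the solver receives a state $x_k$. It returns an extremal with input $v_k$ and record $(x_k,\lambda_k,W_k)$. The applied input is
\[
u(t)=u_k\doteq v_k(0)=\pi(x_k,\lambda_k),\qquad t\in[t_k,t_{k+1}).
\]

\begin{definition}
Let $\delta\in[0,1]$. A sequence of extremals is a \emph{$\delta$-run} if, for all $k$,
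\begin{align}
|x_{k+1}-x_k-hF(x_k,u_k)|&\le\delta h,\label{eq:R1}\\
W_{k+1}-W_k-\lambda_k^T(x_{k+1}-x_k)&\le\delta h.\label{eq:R2}
\end{align}
A run with indices $0,\dots,K$ has duration $\bar t=Kh$. It is \emph{in $X$} if $x_k\in X$ for all $k$.
\end{definition}

We call \eqref{eq:R2} the \emph{descent test}. It involves only the states, the costs and the initial co-state. The usual warm starts are the previous input $v_k$ and its shift $\tilde v_k(\tau)=v_k(\min\{\tau+h,T_p\})$.

\begin{proposition}\label{pr:warm}
Let the plant be \eqref{eq:sys}, with exact measurements $x_k\in X$. Suppose that, for each $k$, either $W_{k+1}\le J(x_{k+1},v_k)$ or $W_{k+1}\le J(x_{k+1},\tilde v_k)$. Then \eqref{eq:R1} and \eqref{eq:R2} hold with $\delta=c_0h$, where $c_0$ depends only on the data.
\end{proposition}

\begin{proof}
Inequality \eqref{eq:R1} is the Euler error estimate. For the warm start $v_k$, \eqref{eq:R2} follows from \eqref{eq:var}. For the shift we have $\|\tilde v_k-v_k\|_\infty\le ch$. Moreover, \eqref{eq:vi} at time $\tau'=\min\{\tau+h,T_p\}$ gives
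\[
\gamma(\tau)^T\bigl(v_k(\tau')-v_k(\tau)\bigr)\le\bigl(\gamma(\tau)-\gamma(\tau')\bigr)^T\bigl(v_k(\tau')-v_k(\tau)\bigr)\le ch^2 .
\]
So \eqref{eq:var} again yields \eqref{eq:R2}.
\end{proof}

Runs with $\delta\le c_0h$ are called \emph{nominal}.

\begin{remark}
The hypothesis of Proposition \ref{pr:warm} can always be met. An optimal extremal meets it, and so does any stationary point reached by a descent method from the warm start. Indeed, stationary points are extremals because $H$ is convex in $u$. The parameter $\delta$ also covers a mismatch between prediction and plant. An additive disturbance of size $e_1$ and a measurement error of size $e_2$ contribute $O(e_1+e_2/h)$ to it. Some restriction on $e_2$ is to be expected, since measurement noise can trap discontinuous feedback laws \cite{sanfelice}.
\end{remark}

\subsection{An Inequality on Blocks of Steps}

For a run, define
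\[
E_k=H(x_k,u_k,\lambda_k),\qquad z_k=(x_k,W_k),\qquad p_k=(\lambda_k,-1).
\]
The \emph{block} $[i,j]$ consists of the steps from $t_i$ to $t_j$, and its \emph{points} are $z_i,\dots,z_j$.

\begin{proposition}\label{pr:block}
Consider a $\delta$-run in $X$ and a block $[i,j]$ of duration $T=t_j-t_i>0$. For every $k$ with $i\le k\le j$,
\begin{equation}\label{eq:block}
h\sum_{l=i}^{j-1}\bigl(E_k-E_l+|u_l-u_k|_{\mathbf R}^2\bigr)\le p_k^T(z_j-z_i)+cT(T+\delta).
\end{equation}
Moreover, if $\bar u$ is the mean of $u$ on the block, then
\begin{equation}\label{eq:variance}
2\int_{t_i}^{t_j}|u-\bar u|_{\mathbf R}^2\,\mathrm{d}t\le\max_{i\le k<j}p_k^T(z_j-z_i)+cT(T+\delta).
\end{equation}
\end{proposition}

\begin{proof}
Let $i\le l<j$. We use in turn \eqref{eq:R2}, then \eqref{eq:R1}, and then $|x_l-x_k|\le cT$ together with \eqref{eq:gap}:
\[
\begin{split}
p_k^T(z_{l+1}-z_l)&\ge(\lambda_k-\lambda_l)^T(x_{l+1}-x_l)-\delta h\\
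&\ge h\bigl(H(x_l,u_l,\lambda_k)-E_l-c\delta\bigr)\\
&\ge h\bigl(E_k+|u_l-u_k|_{\mathbf R}^2-E_l-c(T+\delta)\bigr).
\end{split}
\]
Summing over $l$ gives \eqref{eq:block}. Now average \eqref{eq:block} over $k=i,\dots,j-1$. The terms $E_k-E_l$ cancel, and what remains on the left is the left side of \eqref{eq:variance}.
\end{proof}

Thus the input is nearly constant on any short block whose chord $z_j-z_i$ is nearly orthogonal to all the vectors $p_k$ met along the block.

\section{Closed-loop Absence of Chattering}\label{sec:main}

The function $\Omega$ in \eqref{eq:Omega} vanishes at $0$ and is affine between consecutive multiples of $h$. In particular,
\begin{equation}\label{eq:small}
\Omega(s)=(s/h)\,\Omega(h),\qquad 0\le s\le h .
\end{equation}

\subsection{Optimal Extremals}

\begin{theorem}\label{th:opt}\textbf{Global minimizers.}
Let Assumption \ref{as:basic} hold. Every $\delta$-run in $X$ made of optimal extremals satisfies
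\begin{equation}\label{eq:th1}
\Omega(s)\le c(1+\bar t)(s+\delta),\qquad 0<s<\bar t .
\end{equation}
If the run is nominal, then $\Omega(s)\le c(1+\bar t)s$ and
\begin{equation}\label{eq:qv}
\sum_{k=0}^{K-1}|u_{k+1}-u_k|^2\le c(1+\bar t).
\end{equation}
\end{theorem}

\begin{proof}
Let $1\le m\le j\le K$ and $i=j-m$. Optimality at $x_i$ and \eqref{eq:var} give
\[
W_i\le J(x_i,v_j)\le W_j+\lambda_j^T(x_i-x_j)+c(mh)^2,
\]
that is, $p_j^T(z_j-z_i)\le c(mh)^2$. Hence \eqref{eq:block} with $k=j$ yields
\begin{equation}\label{eq:A}
A_{j,m}\doteq\frac1m\sum_{l=j-m}^{j-1}|u_l-u_j|_{\mathbf R}^2\le\frac1m\sum_{n=1}^m(E_{j-n}-E_j)+c(mh+\delta).
\end{equation}
The $E_k$ are bounded. For fixed $n$, the sum of $E_{j-n}-E_j$ over $j$ telescopes and is at most $cn$. Therefore
\begin{equation}\label{eq:sumA}
h\sum_{j=m}^KA_{j,m}\le c(1+\bar t)(mh+\delta).
\end{equation}
For $m\le j\le K-m$, compare $u_j$ and $u_{j+m}$ with $u_l$, and average over $l=j-m,\dots,j-1$. This gives
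\[
|u_{j+m}-u_j|^2_{\mathbf R}\le2A_{j,m}+4A_{j+m,2m}.
\]
The indices $j<m$ contribute at most $cmh$ to $\Omega(mh)$. So \eqref{eq:th1} holds for $s=mh$, and then for all $s$ by affine interpolation. The nominal statements follow from \eqref{eq:small} and from \eqref{eq:sumA} with $m=1$.
\end{proof}

\begin{remark}
For a nominal run, \eqref{eq:A} with $m=1$ reads
\[
E_{k+1}+|u_{k+1}-u_k|^2_{\mathbf R}\le E_k+ch .
\]
Each jump of the input lowers the Hamiltonian, which can recover only at a bounded rate. There are at most $c(1+\bar t)/\eta^2$ jumps larger than $\eta$, however fast the sampling.
\end{remark}

\subsection{Arbitrary Extremals}

Without optimality, a new extremal may already have been cheaper than the old one at the old state. The first inequality of the preceding proof is then lost, and \eqref{eq:qv} is false (Section \ref{ex:alpha}). We replace optimality by the geometry of $\mathcal M$.

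\begin{theorem}\label{th:main}\textbf{Extremals that pass the descent test.}
Let Assumptions \ref{as:basic} and \ref{as:an} hold. There are $c>0$ and $\alpha\in(0,1]$, depending only on the data, such that every $\delta$-run in $X$ satisfies
\begin{equation}\label{eq:th2}
\Omega(s)\le c(1+\bar t)(s^\alpha+\delta),\qquad 0<s<\bar t .
\end{equation}
If the run is nominal, then $\Omega(s)\le c(1+\bar t)s^\alpha$.
\end{theorem}

The proof uses two published tools.

\emph{Bounded switching} (Sussmann \cite{sussmann}, extending Brunovsk\'y \cite{brunovsky}). Let a Euclidean space be partitioned into finitely many semianalytic sets. Let a continuous vector field agree on each of them with a field that is analytic on the whole space. Fix a compact set and a duration. Then every trajectory of that duration in the compact set splits into a uniformly bounded number of arcs, each lying in one member of the partition except possibly at its endpoints.

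\emph{Definable sets} \cite{vdd}. We call a set or function \emph{definable} if it is globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$. Restrictions of analytic functions to compact boxes are definable, and first-order formulas preserve definability. Definable sets and functions admit finite $\mathcal C^1$ cell decompositions. Definable set-valued maps have definable selections, and closure does not increase dimension. A positive definable function $r(\rho)$ satisfies $r(\rho)>\rho^m$ for some integer $m\ge1$ and all small $\rho>0$.

\medskip
\begin{proof}
The proof has four parts.

\medskip
\noindent\textbf{Part 1: The set $\mathcal M$ is definable}\\
This part follows the idea of \cite{brunovsky}. Append to \eqref{eq:bvp} the cost-to-go $w$, with $\dot w=-q(\hat x)-|v|^2_{\mathbf R}$ and $w(T_p)=\varphi(\hat x(T_p))$. The record of an extremal is then the initial value of $(\hat x,\hat\lambda,w)$.

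The projection onto a polytope is continuous, and it is affine on each of finitely many closed polyhedra that cover the space. So the $(\hat x,\hat\lambda,w)$-space is covered by finitely many closed semianalytic sets $D_\iota$, on each of which the continuous field of this system equals a globally analytic field $Y_\iota$. The extremals from $X$ lie in a compact box $B$. Choose $\tau_*>0$ such that the flows of all the $Y_\iota$ are analytic on a neighborhood of $[0,\tau_*]\times B$.

Apply the switching bound to a partition subordinate to the $D_\iota$, and subdivide the arcs. Every extremal from $X$ then consists of at most $N_s$ arcs, with $N_s$ fixed, having the following properties. Each arc starts in $B$, lasts at most $\tau_*$, follows some $Y_\iota$, and stays in the corresponding $D_\iota$. Conversely, a concatenation of such arcs is an extremal from $X$ if it lasts $T_p$, has $\hat x(0)\in X$ and satisfies the terminal conditions. This describes $\mathcal M$ by a first-order formula in restricted analytic functions.

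\medskip
\noindent\textbf{Part 2: Chords that are nearly orthogonal to the co-states}\\
Let $\mathcal L$ be the set of pairs $(z,p)=((x,W),(\lambda,-1))$ with $(x,\lambda,W)\in\mathcal M$. Let $S_0$ be its projection on the $z$-space. Both sets are compact and definable. We construct compact definable sets
\[
S_0\supset S_1\supset\dots\supset S_N\supset S_{N+1}=\emptyset
\]
and numbers $m\ge1$ and $\rho_*\in(0,\frac12]$ with the following property. For all $n\le N$, $0<\rho\le\rho_*$, $(z,p)\in\mathcal L$ and $\xi,\zeta\in S_n$,
\begin{equation}\label{eq:chord}
\operatorname{dist}(z,S_{n+1})\ge\rho,\quad |\xi-z|\le\rho^m,\quad|\zeta-z|\le\rho^m
\quad\Longrightarrow\quad |p^T(\zeta-\xi)|\le\rho\,|\zeta-\xi| .
\end{equation}
The distance to the empty set is $+\infty$.

Suppose that $S_n\neq\emptyset$ is given. Call $z\in S_n$ \emph{regular} if, near $z$, the set $S_n$ is a $\mathcal C^1$ submanifold of dimension $\dim S_n$. The non-regular points form a definable set of smaller dimension. Let $B_n$ be the definable set of regular points $z$ for which some $(z,p)\in\mathcal L$ has $p$ not orthogonal to the tangent space $T_zS_n$.

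We claim that $\dim B_n<\dim S_n$. Otherwise, select such a vector $p(z)$ definably on $B_n$. By cell decomposition, the selection is $\mathcal C^1$ on a nonempty subset of $B_n$ that is open in $S_n$. Every $\mathcal C^1$ curve in this subset lifts to a $\mathcal C^1$ curve in $\mathcal L$. Proposition \ref{pr:iso} gives $p(z)^T\dot z=0$ along it. Hence $p(z)$ is orthogonal to $T_zS_n$, a contradiction.

Let $S_{n+1}$ be the closure of the union of $B_n$ and the non-regular points. Its dimension is smaller than that of $S_n$, so the construction terminates.

Fix $n$ and $\rho>0$. Then \eqref{eq:chord} holds with $\rho^m$ replaced by some $r>0$. If not, there are counterexamples $(z^i,p^i,\xi^i,\zeta^i)$ with $|\xi^i-z^i|+|\zeta^i-z^i|\to0$. Along a subsequence, $(z^i,p^i)\to(z,p)\in\mathcal L$ with $z\in S_n\setminus S_{n+1}$, and the directions of $\zeta^i-\xi^i$ converge to a unit vector $e$ with $|p^Te|\ge\rho$. Since $z$ is regular, $e\in T_zS_n$. This contradicts $z\notin B_n$.

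The supremum of the admissible $r\le1$ is thus a positive definable function of $\rho$. It exceeds a power of $\rho$ for small $\rho$. Taking the largest of these finitely many exponents proves \eqref{eq:chord}.

\medskip
\noindent\textbf{Part 3: Decomposition of a run}\\
Define the \emph{size} of a block $[i,j]$ as $\sum_{l=i}^{j-1}(h+|z_{l+1}-z_l|)$. By \eqref{eq:R1} and \eqref{eq:R2}, we have $|x_{l+1}-x_l|\le ch$ and $W_{l+1}-W_l\le ch$. Since $W$ is bounded on $\mathcal M$, its total decrease is at most $c(1+\bar t)$ as well. So the whole run has size at most $L\doteq c(1+\bar t)$, where we take $c\ge1$.

Fix $\epsilon\in(0,\rho_*]$ and define the scales
\[
\rho_{N+1}=\epsilon,\qquad r_n=\tfrac12\rho_{n+1}^m,\qquad \rho_n=\epsilon\, r_n,\qquad n=N,\dots,0 .
\]
They decrease as $n$ decreases, and they all lie in $[\epsilon^M,\epsilon]$ for an integer $M$ depending only on $m$ and $N$.

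At stage $n$ we process non-overlapping blocks whose points are all at distance at least $\rho_{n+1}$ from $S_{n+1}$. We start at stage $N$ with the whole run. Each block is processed as follows.

(a) Starting from its left end, take the longest sub-block of size at most $r_n$ (possibly empty), then one single step, and repeat. Call these sub-blocks \emph{short}. A short block and the step that follows it have total size larger than $r_n$.

(b) If no point of a short block is at distance less than $\rho_n$ from $S_n$, pass that block to stage $n-1$.

(c) Otherwise, let $i$ and $j$ be its first and last indices with this property. If $i<j$, declare $[i,j]$ \emph{finished}. Within the short block, set aside the step before $i$ and the step after $j$, when they exist, as single steps. Pass the remaining blocks, of which there are at most two, to stage $n-1$.

The blocks that are passed on satisfy the distance condition of stage $n-1$. Nothing is passed on from stage $0$, because every point lies in $S_0$. The run is therefore partitioned into finished blocks and single steps.

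Let $\nu_n$ be the number of short blocks at stage $n$. By (a)--(c),
\[
\nu_N\le L/r_N+1,\qquad \nu_n\le L/r_n+2\nu_{n+1}.
\]
Hence $\nu_n\le cL/r_n$. Each short block accounts for at most one finished block and three single steps. So the partition has at most $cL\epsilon^{-M}$ members.

\medskip
\noindent\textbf{Part 4: Approximation by a step function}\\
Let $[i,j]$ be a block finished at stage $n$, with size $\ell\le r_n$ and duration $T\le\epsilon$. Choose $\xi,\zeta\in S_n$ within $\rho_n$ of $z_i,z_j$, respectively. Each point $z_k$ of the block is at distance at least $\rho_{n+1}$ from $S_{n+1}$. It is also within $r_n+\rho_n\le\rho_{n+1}^m$ of both $\xi$ and $\zeta$. Thus \eqref{eq:chord} applies with $\rho=\rho_{n+1}$, and
\[
|p_k^T(z_j-z_i)|\le\rho_{n+1}|\zeta-\xi|+c\rho_n\le\epsilon\ell+c\rho_n .
\]

Let $\bar u(t)$ be equal to the mean of $u$ on each member of the partition. On single steps $\bar u=u$. Summing \eqref{eq:variance} over the finished blocks, and using $\nu_n\rho_n\le cL\epsilon$, we obtain
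\[
\int_0^{\bar t}|u-\bar u|^2\,\mathrm{d}t\le c\Bigl(\epsilon L+\sum_{n=0}^N\nu_n\rho_n+\bar t(\epsilon+\delta)\Bigr)\le cL(\epsilon+\delta).
\]
The function $\bar u$ takes values in $U$ and has at most $cL\epsilon^{-M}$ jumps. So $\bar u(t+s)\ne\bar u(t)$ on a set of measure at most $cL\epsilon^{-M}s$. It follows that
\[
\Omega(s)\le cL\bigl(\epsilon+\delta+s\,\epsilon^{-M}\bigr).
\]
Set $\alpha=1/(M+1)$. If $s^\alpha\le\rho_*$, the choice $\epsilon=s^\alpha$ gives \eqref{eq:th2}. Otherwise \eqref{eq:th2} follows from $\Omega(s)\le c\bar t$. For a nominal run, $\delta\le cs^\alpha$ when $s\ge h$, and \eqref{eq:small} covers $s<h$.
\end{proof}

\subsection{The Fast-sampling Limit}

\begin{corollary}\label{cor:limit}
Consider a sequence of runs in $X$ covering $[0,\bar t]$, with $h\to0$ and $\delta\to0$, under the hypotheses of Theorem \ref{th:opt} or of Theorem \ref{th:main}. Along a subsequence, the interpolated states converge uniformly and the inputs converge in $\mathcal L_2(0,\bar t)$. Every such limit satisfies $\dot x=F(x,u)$. For almost every $t$, the value $u(t)$ is the first input of an extremal from $x(t)$. In the case of Theorem \ref{th:opt}, this extremal is optimal.
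\end{corollary}

\begin{proof}
The interpolated states are uniformly Lipschitz. The inputs are precompact in $\mathcal L_2$ by the Kolmogorov--Riesz theorem and \eqref{eq:th1} or \eqref{eq:th2}. Pass to a subsequence along which they also converge almost everywhere. Summing \eqref{eq:R1} gives the differential equation in the limit.

At a time $t$ of convergence, the records in use at $t$ have a limit point $(x(t),\lambda,W)\in\mathcal M$, and $u(t)=\pi(x(t),\lambda)$. Optimality passes to the limit because $\min_vJ(\cdot,v)$ is continuous.
\end{proof}

The limit velocity is thus generated by a single extremal, and no Filippov averaging is needed. In particular, suppose that $f$ and $g$ have at most linear growth. Then the continuous-time receding horizon law has a Carath\'eodory solution from every initial state, whether or not the value function is differentiable.

\section{Closed-loop Safety and Convergence}\label{sec:safe}

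We now return to the cost \eqref{eq:gauss}. The argument adapts the terminal region of \cite{chen}, the weighting of \cite{limon} and the suboptimality principle of \cite{scokaert}. It does not use the stability theorem of \cite{pagone}, whose proof is marked there as preliminary.

\begin{assumption}\label{as:stab}
The functions $f,g$ have at most linear growth, $f(0)=0$, and $0$ is interior to $U$. The pair $(Df(0),g(0))$ is stabilizable and $\mathbf Q>0$. The function $C$ has a locally Lipschitz gradient and $C(0)<0$.
\end{assumption}

As in \cite{chen}, one can fix a gain $\mathbf K$ and a matrix $\mathbf P_0>0$, together with an ellipsoid $\mathcal E=\{x^T\mathbf P_0x\le\varrho\}$ on which $\mathbf Kx\in U$, $C(x)<0$ and
\begin{equation}\label{eq:clf}
2x^T\mathbf P_0F(x,\mathbf Kx)+x^T\mathbf Qx+|\mathbf Kx|_{\mathbf R}^2\le-|x|^2 .
\end{equation}
Fix also $d>0$ and $\varrho_1\in(0,\varrho)$.

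\begin{definition}
An input is a \emph{safe guess} for $x$ if its trajectory from $x$ satisfies $C\le-d$ on $[0,T_p]$ and ends in $\{x^T\mathbf P_0x\le\varrho_1\}$.
\end{definition}

\begin{theorem}\label{th:safe}\textbf{Safety and practical convergence.}
Let Assumptions \ref{as:basic} and \ref{as:stab} hold, and use \eqref{eq:gauss} with $\mathbf P=\mu\mathbf P_0$ and $a=b$. For every $\epsilon>0$ there are $\mu,b,\delta_0,t_\epsilon>0$ with the following property. Consider a $\delta$-run with $h,\delta\le\delta_0$ whose first extremal costs no more than some safe guess for $x_0$. Then the run stays in a fixed bounded set, $C(x_k)<-b^{-1/2}$ for all $k$, and $|x_k|+|u_k|\le\epsilon$ for all $t_k\ge t_\epsilon$.
\end{theorem}

\begin{proof}
\textbf{Part 1: Choice of the terminal weight}\\
The trajectories of duration $T_p$ that end in $\mathcal E$ lie in a ball $D$. Let $c_1$ bound the integral of $\hat x^T\mathbf Q\hat x+|v|^2_{\mathbf R}$ along them. Let $\eta>0$ bound $\kappa$ on $\{C\le-d\}\cup\mathcal E$ and $|\nabla\kappa|$ on $\mathcal E$. We can take $\eta\to0$ as $b\to\infty$.

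Fix $\mu\ge1$ with $c_1+1+\mu\varrho_1\le\bar W\doteq\mu\varrho$. If $T_p\eta\le1$, then $W_0\le\bar W$. Any extremal with $W\le\bar W$ has its terminal state $y$ in $\mathcal E$, and so lies in $D$.

\medskip
\noindent\textbf{Part 2: Extremals with a small terminal state}\\
While $\hat x\in\mathcal E$, we have $|v|\le c'|\hat\lambda|$ and $|\dot{\hat x}|+|\dot{\hat\lambda}|\le c'(|\hat x|+|\hat\lambda|)+\eta$, with $c'$ independent of $b$. Apply Gronwall's inequality backward from $(y,2\mathbf Py)$. There are $r,c_2>0$, independent of $b$, such that for $|y|\le r$ and $\eta\le r$ the extremal stays in $\mathcal E$ and
\begin{equation}\label{eq:back}
|\hat x|+|\hat\lambda|+|v|\le c_2(|y|+\eta)\quad\text{on }[0,T_p].
\end{equation}
Consequently, for $\eta\le r$, every extremal with $W\le\bar W$ satisfies $W\le c_3(|y|^2+\eta)$, with $c_3$ independent of $b$. This follows from \eqref{eq:back} if $|y|\le r$, and from $W\le\bar W|y|^2/r^2$ otherwise.

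\medskip
\noindent\textbf{Part 3: Decrease of the cost}\\
Suppose $W_k\le\bar W$, and let $y_k$ be the terminal state. Inequality \eqref{eq:clf} remains true with $\mathbf P$ in place of $\mathbf P_0$. Since $H$ is constant along the extremal,
\[
\lambda_k^TF(x_k,u_k)\le E_k\le H(y_k,\mathbf Ky_k,2\mathbf Py_k)\le-|y_k|^2+\eta .
\]
For fixed $b$, the co-states of extremals in $D$ are bounded. Choose $\delta_0\le c_3$ so small that $(1+|\lambda_k|)\delta_0\le\eta$. Then \eqref{eq:R1}, \eqref{eq:R2} and Part 2 give
\[
W_{k+1}\le W_k+h(-|y_k|^2+2\eta)\le(1-h/c_3)W_k+3h\eta .
\]
Take $b$ so large that $3c_3\eta\le\bar W$. By induction, for all $k$,
\[
W_k\le\bar W,\qquad x_k\in D,\qquad y_k^T\mathbf Py_k\le W_k\le\bar We^{-t_k/c_3}+3c_3\eta .
\]
For large $b$ and $t_k$, \eqref{eq:back} now yields $|x_k|+|u_k|\le\epsilon$.

\medskip
\noindent\textbf{Part 4: Constraint satisfaction}\\
Let $c_4$ bound $|\nabla C^TF|$ on $D\times U$. If $|C(x_k)|\le b^{-1/2}$, then
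\[
W_k\ge b\int_0^{T_p}e^{-(1+c_4\sqrt b\,\tau)^2}\mathrm{d}\tau=\sqrt b\int_0^{\sqrt b\,T_p}e^{-(1+c_4s)^2}\mathrm{d}s ,
\]
which exceeds $\bar W$ for large $b$. Hence $|C(x_k)|>b^{-1/2}$ for all $k$. Reduce $\delta_0$ so that $C$ changes by less than $b^{-1/2}$ in one step. Since $C(x_0)<0$, its sign never changes.
\end{proof}

For the exact plant and small $h$, the margin $b^{-1/2}$ also protects the state between samples. If $f,g,C$ are analytic and $U$ is a polytope, Theorem \ref{th:main} applies to these runs. One scalar test per sample then certifies safety, convergence and absence of chattering.

\section{EXAMPLES}\label{sec:ex}

In all the examples $T_p=1$, $\mathbf R=\mathbf I$, $q=0$, $\bar t=1$, and $U$ is a sufficiently large box.

\subsection{The Descent Test Cannot Be Dropped}\label{ex:test}

Let $\dot x=u$ be scalar, and let $\varphi(y)=(y^2-1)^2-y^2$. The constant input $y-x$ is an extremal from $x$ when $2y(y^2-1)=x$. For small $|x|$ there are roots $y_\pm(x)$ near $\pm1$. Both give strict local minimizers, with cost $O(|x|)$.

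Start at $0$, and select $y_+$ if $x_k\le0$ and $y_-$ otherwise. For small $h$ we have $0.9\le|u_k|\le1.1$ and $|x_k|\le1.1h$. The input changes sign at least once every two steps, so $\Omega(h)$ does not tend to zero with $h$. The data are polynomial, and \eqref{eq:R1} holds with $\delta=0$. The left side of \eqref{eq:R2} is at most $c_5h$, for a constant $c_5$.

\subsection{Finite Smoothness Does Not Suffice}\label{ex:whitney}

Fix an integer $r\ge2$. Whitney \cite{whitney} constructed a $\mathcal C^r$ function $\psi$ on $\mathbb R^{r+1}$ that is not constant on a compact arc of critical points. After scaling and adding a constant, its values on the arc include $[0,c_5]$.

Append to the previous example the system $\dot w_1=w_2$, $\dot w_2=\omega\in\mathbb R^{r+1}$. Give it the terminal cost $\psi(2w_2)-G(w)$, where the quadratic form $G(w)$ is the least value of $\int_0^1|\omega|^2$ needed to reach $w$ from $0$. From $w=0$, the functional $\int_0^1|\omega|^2-G(w(1))$ is nonnegative and vanishes on affine inputs. Hence, for each critical point $\beta$ on the arc, $\omega(\tau)=\beta\tau$ is an extremal with cost $\psi(\beta)$. Its first input is zero, so the closed loop keeps $w=0$.

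At step $k$, choose $\beta_k$ with $\psi(\beta_k)=c_5(1-t_k)$. This lowers the cost by $c_5h$ at each step. The chattering sequence of Section \ref{ex:test} becomes a $0$-run. Thus Theorem \ref{th:main} is false for $\mathcal C^r$ data.

\subsection{Theorem \ref{th:main} Can Fail with $\alpha=1$}\label{ex:alpha}

Consider $\dot\theta=0$, $\dot x_1=x_2$, $\dot x_2=u_1$, $\dot x_3=u_2$, and put $\sigma=\theta x_2-x_1$. A terminal cost affine in $x$ gives one extremal, whose input does not depend on $x$ and whose cost is affine in $x$. Choose three such terminal costs $\varphi_{1},\varphi_{-1},\varphi_0$, polynomial in $\theta$, for which the extremal costs are $2\sigma$, $-2\sigma$ and $-2x_3$. The first inputs are $(-\theta,0)$, $(\theta,0)$ and $(0,1)$, respectively.

To make these three branches extremals of one problem, append a scalar double integrator as in Section \ref{ex:whitney}. Use the terminal cost $\sum_i\chi_i(2w_2)\varphi_i-G(w)$. Here the polynomial $\chi_i$ equals $1$ at $i$, equals $0$ at the other two points of $\{-1,0,1\}$, and has zero derivative at all three. The input $\omega(\tau)=i\tau$ selects branch $i$. Keeping a branch, or moving to a cheaper one, satisfies the hypothesis of Proposition \ref{pr:warm}.

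Start from $x=0$ with $\theta>0$ on branch $1$, and in continuous time follow the cheaper of the branches $\pm1$. Then $\ddot\sigma=\pm\theta$ on branch $\pm1$, and $|\dot\sigma|$ gains $2\theta^2$ at each switch. So $\sigma$ crosses zero transversally at the times $2\theta j^2$, $j\ge1$. Given $M$, choose $\theta$ with $2\theta M^2<1$.

In the sampled loop, delay each of the first $M$ switches until the current cost exceeds $\sqrt h$, and insert one step on branch $0$. The cost of that branch lies in $[-2Mh,0]$, so both changes are descents for small $h$. By transversality, all $M$ insertions occur before time $1$ when $h$ is small. Thus $\Omega(h)\ge Mh$ for a nominal run of a fixed polynomial problem in a fixed box, with $M$ arbitrary.

\subsection{The Exponents in Theorem \ref{th:opt} Are Optimal}

Let $\dot x_1=1$ and $\dot x_2=u$. Take a smooth function $A$ supported in $[-2,2]$, with $A(s)\ge-s^2$ and with equality on $[-1,1]$. For $j\ge1$, set $\eta_j=2^{-j}$ and
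\[
\phi_j(t)=20\eta_j+\tfrac12\eta_j^3\cos(\pi t/\eta_j^2),\qquad
\varphi(y)=\sum_{j\ge1}\eta_j^2A\Bigl(\frac{y_2-\phi_j(y_1-1)}{\eta_j}\Bigr).
\]
For $i\ne j$ we have $|\phi_i-\phi_j|\ge9\max\{\eta_i,\eta_j\}$. The summands therefore have disjoint supports. Their second derivatives are uniformly bounded, so $\nabla\varphi$ is Lipschitz.

From $x=(t,\phi_j(t))$, an input with terminal state $y$ costs at least $(y_2-x_2)^2+\varphi(y)\ge0$. The constant inputs with $|u|\le\eta_j$ cost zero, and hence are optimal. With $h=\eta_j^2$, the inputs $u_k=(-1)^{k+1}\eta_j$ keep the sampled state on the curve $(t,\phi_j(t))$. For this nominal run, $\Omega(h)=4h(1-h)$ and
\[
\sum_k|u_{k+1}-u_k|^\beta=2^\beta\eta_j^{\beta-2}.
\]
This sum is unbounded in $j$ for every $\beta<2$.

\section{CONCLUSIONS}\label{sec:concl}

For analytic input-affine problems with polytopic input bounds, a Pontryagin-based predictive controller does not chatter as long as each new extremal is no more expensive than its warm start. No uniqueness, regularity or local optimality of the extremals is needed. For global minimizers, a sharp bound holds with Lipschitz derivatives only.

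The results concern state constraints treated through the cost, and they do not cover hard constraints. Their constants depend on the barrier parameters, and measurement errors must be small compared with the sampling time. The exponent $\alpha$ is not explicit, and we do not know whether Theorem \ref{th:main} holds for $\mathcal C^\infty$ data.

\end{document}
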